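# OPTIMAL ORACLE COMPLEXITY OF FORWARD-BACKWARD AND MAML PERSONALIZATION FOR A FIXED NUMBER OF CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In one-step personalized federated learning, each client adapts a shared model by a proximal gradient step, as with the forward-backward envelope (FBE), or by a gradient step, as in model-agnostic meta-learning (MAML). We determine the dimension-free number of stochastic oracle calls needed to find an $\varepsilon$-stationary point of either objective. We assume a fixed number $N\ge2$ of clients, Lipschitz nonconvex losses with Lipschitz derivatives up to order $p\ge2$, a Lipschitz convex regularizer, and a fresh sample in each call. The complexity is $\Theta(\varepsilon^{-3-3/(p-1)})$ when only the gradient noise has bounded variance, and $\Theta(\varepsilon^{-3-1/(p-1)})$ when the Hessian noise does too. In the standard case $p=2$ the exponents are 6 and 4, whereas 3.5 and 3 are attainable for smooth problems without personalization. The lower bounds hold for all randomized algorithms, with no regularizer, in dimension $O(\log^2(1/\varepsilon))$.

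## 1 INTRODUCTION

Federated learning (FL) trains a model on data that remain with their owners (McMahan et al., 2016). Structure such as sparsity or low rank is imposed through a convex regularizer $h$, which gives the federated composite problem (Yuan et al., 2021)

$$\min_{w\in\mathbb R^d}\ \frac1N\sum_{i=1}^N f_i(w)+h(w),\qquad f_i(w)=\mathbb E_\xi\tilde f_i(w,\xi). \tag{1}$$

When clients differ, one may instead train a model that performs well after a local adaptation step. For $h=0$, Per-FedAvg (Fallah et al., 2020b) does this with the MAML objective (Finn et al., 2017). For nonsmooth $h$, pFedFBE (Anonymous, n.d.) replaces each $f_i+h$ by its FBE.

The gradients of both objectives contain Hessians and depend nonlinearly on $\nabla f_i$. The analysis of pFedFBE assumes sampled Hessians and leaves an error floor proportional to the minibatch variance, while its experiments use finite differences. For MAML, Fallah et al. (2020a) show that dropping the Hessian creates an error floor, and they analyze a finite-difference substitute. These works bound the cost of particular methods. They leave open how much of that cost is forced by personalization, by the regularizer, or by the lack of Hessians.

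More is known for (1) with $h=0$. With Lipschitz gradients, the optimal complexity is $\Theta(\varepsilon^{-4})$ (Arjevani et al., 2023). With Lipschitz Hessians, $O(\varepsilon^{-3.5})$ stochastic gradients suffice (Cutkosky and Mehta, 2020), and $O(\varepsilon^{-3})$ calls suffice if Hessians can be sampled (Arjevani et al., 2020).

For nested objectives, Hu et al. (2020) give upper bounds that cover MAML, and lower bounds for an abstract biased oracle. In bilevel optimization, Kwon et al. (2024) obtain the exponent 6 for an oracle that is reliable only near the lower-level solution. Chen et al. (2025a) use high-order finite differences to approach the exponent 4. Further bilevel lower bounds appear in (Ji, 2025; Chen et al., 2025b). Such lower bounds do not directly apply here. Their two levels are designed separately, whereas a personalized objective is built from a loss with Lipschitz Hessian and from that same loss's gradient.

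**Our Contributions.** Under Assumption 1 below and for fixed $N\ge2$, we prove the last three rows of this table.

| Objective | Gradient variance bounded | Hessian variance also bounded |
|---|---|---|
| (1) with $h=0$, $p=2$ (known) | $O(\varepsilon^{-3.5})$ | $O(\varepsilon^{-3})$ |
| FBE or MAML, $p=2$ | $\Theta(\varepsilon^{-6})$ | $\Theta(\varepsilon^{-4})$ |
| FBE or MAML, $p=3$ | $\Theta(\varepsilon^{-4.5})$ | $\Theta(\varepsilon^{-3.5})$ |
| FBE or MAML, $p\ge2$ | $\Theta(\varepsilon^{-3-3/(p-1)})$ | $\Theta(\varepsilon^{-3-1/(p-1)})$ |

- We prove lower bounds for every randomized algorithm that draws a fresh sample in each call (Theorem 2). For $p=2$, they show that one adaptation step makes smooth FL polynomially harder, already with two clients. For single-point gradient calls, the exponent 6 holds even under additive Gaussian noise.
- We give a matching method with no error floor (Theorem 1). It works for every Lipschitz convex $h$, so at fixed $N$ the regularizer does not increase the worst-case complexity. The method benefits from higher smoothness of $f_i$ even though the FBE need not be twice differentiable.
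- The bounds also match at every Hessian noise level between the two columns. Their proof rests on a hard function organized as a tree with one length scale per level.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. The constants $C,c>0$, and those hidden in $O$ and $\Theta$, depend only on the parameters $p,L_0,\dots,L_p,\lambda,\Delta,\sigma_G$ of Assumption 1. They do not depend on $d,\varepsilon,\sigma_H$, or, in the lemmas and theorems, on $N$.

## 2 ONE-STEP PERSONALIZED FEDERATED LEARNING

### 2.1 PROBLEM FORMULATION

We seek $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$, where $F=\frac1N\sum_iF_i$. The two choices of $F_i$ are

$$\text{FBE:}\quad F_i(w)=\min_\theta\ f_i(w)+\langle\nabla f_i(w),\theta-w\rangle+h(\theta)+\frac\lambda2\|\theta-w\|^2, \tag{2}$$

$$\text{MAML:}\quad F_i(w)=f_i\big(w-\nabla f_i(w)/\lambda\big). \tag{3}$$

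For $h=0$, (2) equals $f_i-\|\nabla f_i\|^2/(2\lambda)$. In both cases (Stella et al., 2017; Fallah et al., 2020b),

$$\nabla F_i(w)=\big(I-\nabla^2f_i(w)/\lambda\big)G_i(w). \tag{4}$$

Here $G_i(w)=\lambda\big(w-\mathrm{prox}_{h/\lambda}(w-\nabla f_i(w)/\lambda)\big)$ for FBE, and $G_i(w)=\nabla f_i(w-\nabla f_i(w)/\lambda)$ for MAML.

An *oracle call* specifies a client $i$ and one or two points. A fresh independent sample $\xi$ is drawn, and the value, gradient and Hessian of $\tilde f_i(\cdot,\xi)$ at those points are returned. A *gradient call* returns only the gradient at one point. Algorithms may be adaptive and randomized. They know $h$ and all parameters, and their communication and computation are free.

### 2.2 ALGORITHM

The method takes the smoothness order $p$, the Hessian noise level $\sigma_H\in[1,\infty]$, and an integer $k\ge1$. Set

$$\delta=1/k,\quad \eta=\delta^{p-1},\quad m=k^{p-2},\quad V=\min\{\sigma_H^2,k^2\},\quad b=\lceil V/N\rceil k^p,\quad T=\eta^{-2}.$$

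Let $\ell_0,\dots,\ell_{p-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,p-1$. To estimate $\nabla^2f_i(w)u$, put $\mathsf H_i(w,0)=0$ and otherwise

$$\mathsf H_i(w,u)=\begin{cases}\nabla^2\tilde f_i(w,\xi)u,&\sigma_H\le k,\\[2pt] \dfrac{\|u\|}{\delta}\displaystyle\sum_{j=0}^{p-1}\ell_j'(0)\,\nabla\tilde f_i\Big(w+j\delta\frac u{\|u\|},\xi_j\Big),&\sigma_H>k.\end{cases}$$

Changes of the gradient and of the Hessian are estimated by

$$\mathsf I_i(w,w')=\mathsf H_i\big(w+\zeta(w'-w),\,w'-w\big),\qquad\zeta\sim\mathrm{Unif}[0,1],$$

$$\mathsf J_i(w,w',u)=\sum_{j=0}^{p-1}\big(\ell_j(1/m)-\ell_j(0)\big)\,\mathsf H_i\big(w+jm(w'-w),\,u\big).$$

All draws are independent, and $[X]_n$ denotes the average of $n$ fresh copies of $X$.

---
**Algorithm 1:** Tracking method for (2) and (3)

Set $w_0=0$. **For** $t=0,\dots,T-1$, call round $t$ a *restart* if $m$ divides $t$. Each client $i$ performs steps 1–3.

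1. At a restart, set $g_t^i=[\nabla\tilde f_i(w_t,\xi)]_{mb}$. Otherwise set $g_t^i=g_{t-1}^i+[\mathsf I_i(w_{t-1},w_t)]_b$. Put $\theta_t^i=w_t-g_t^i/\lambda$.
2. For FBE, set $\hat G_t^i=\lambda(w_t-\mathrm{prox}_{h/\lambda}(\theta_t^i))$. For MAML, set $\hat G_t^i=[\nabla\tilde f_i(\theta_t^i,\xi)]_{mb}$ at a restart, and $\hat G_t^i=\hat G_{t-1}^i+[\mathsf I_i(\theta_{t-1}^i,\theta_t^i)]_b$ otherwise.
3. At a restart, set $y_t^i=[\mathsf H_i(w_t,\hat G_t^i)]_{mb}$. Otherwise set
$$y_t^i=y_{t-1}^i+\big[\mathsf J_i(w_{t-1},w_t,\hat G_{t-1}^i)+\mathsf H_i(w_t,\hat G_t^i-\hat G_{t-1}^i)\big]_b.$$
4. The server forms $d_t=\frac1N\sum_i(\hat G_t^i-y_t^i/\lambda)$ and sets $w_{t+1}=w_t-\eta d_t/\|d_t\|$, using any unit direction if $d_t=0$.

**Output** $\hat w$ drawn uniformly from $w_0,\dots,w_{T-1}$.

---

Recursive estimation with normalized steps comes from SPIDER (Fang et al., 2018). Tracking a gradient through Hessian-vector products follows Arjevani et al. (2020), and high-order differences were used by Chen et al. (2025a). Step 3 combines these ideas so that the proximal map is never differentiated.

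## 3 CONVERGENCE

**Assumption 1** *Let $p\ge2$ be an integer, let $L_0,\dots,L_p,\Delta,\sigma_G$ be positive, and let $\lambda>L_1$ and $\sigma_H\in[1,\infty]$.*

(A1) *Each $f_i$ is $C^p$, and $\nabla^jf_i$ is $L_j$-Lipschitz on $\mathbb R^d$ for $0\le j\le p$.*

(A2) *The regularizer $h$ is convex and $L_0$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

(A3) *Sampled gradients are unbiased, with $\mathbb E\|\nabla\tilde f_i(w,\xi)-\nabla f_i(w)\|^2\le\sigma_G^2$ for all $i,w$.*

(A4) *If $\sigma_H<\infty$, sampled Hessians are unbiased, with $\mathbb E\|\nabla^2\tilde f_i(w,\xi)-\nabla^2f_i(w)\|^2\le\sigma_H^2$ for all $i,w$.*

For $p=2$ and finite $\sigma_H$, these correspond to the smoothness and noise conditions used for pFedFBE. We impose the gradient bounds globally and measure matrices in operator norm.

The proximal map is nonexpansive and moves points by at most $L_0/\lambda$. Hence $G_i$ is $C$-Lipschitz and bounded by $2L_0$. By (4), $\nabla F_i$ is also bounded by $C$ and $C$-Lipschitz.

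The first lemma describes the estimators.

**Lemma 1** *Under Assumption 1:*

(i) *$\mathsf H_i(w,u)$ estimates $\nabla^2f_i(w)u$ with bias at most $C\eta\|u\|$ and variance at most $CV\|u\|^2$.*

(ii) *$\mathsf I_i(w,w')$ estimates $\nabla f_i(w')-\nabla f_i(w)$ with bias at most $C\eta\|w'-w\|$ and variance at most $CV\|w'-w\|^2$.*

(iii) *If $\|w'-w\|=\eta$, then $\mathsf J_i(w,w',u)$ estimates $(\nabla^2f_i(w')-\nabla^2f_i(w))u$ with bias at most $C\eta\|u\|/m$ and variance at most $CV\|u\|^2/m^2$.*

These errors stay small when accumulated between restarts.

**Lemma 2** *Under Assumption 1, Algorithm 1 satisfies $\mathbb E\|d_t-\nabla F(w_t)\|^2\le C\eta^2$ for all $t$.*

Define

$$V_\varepsilon=\min\{\sigma_H^2,\ \varepsilon^{-2/(p-1)}\}.$$

**Theorem 1** *Consider (2) or (3) under Assumption 1, and let $0<\varepsilon\le1$. For a suitable $k=\Theta(\varepsilon^{-1/(p-1)})$, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat w)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ rounds, with a total of*

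$$O\big((N+V_\varepsilon)\,\varepsilon^{-3-1/(p-1)}\big)$$

*oracle calls. When run with $\sigma_H=\infty$, it uses only gradient calls.*

**Remark.** For $p=2$, every round is a restart, so the method is a large-batch scheme with no client state. If $N>k^2$, it can then be run on $k^2$ clients drawn independently and uniformly in each round. This adds $C\eta^2$ to the bound of Lemma 2. Thus $O(\varepsilon^{-6})$ gradient calls suffice for every $N$.

## 4 LOWER BOUNDS

### 4.1 A MULTISCALE HARD FUNCTION

Write $w=(x,s)$ with $s\in\mathbb R$. Opposite terms $\pm(s+\phi(x,s))$ in two losses cancel in (1). They survive in $\|\nabla f_i\|^2$, which contains $2\partial_s\phi$. We therefore want $R=\partial_s\phi(\cdot,0)$ to be hard to optimize.

Assumption (A1) restricts $R$ at every scale. For $p=2$ and each small $\delta$, the function $(\phi(\cdot,\delta)-\phi(\cdot,-\delta))/(2\delta)$ must approximate $R$ within $O(\delta^2)$ while having an $O(1/\delta)$-Lipschitz Hessian. We keep the random hidden directions of Carmon et al. (2020), but replace their single-scale chain by a tree that supplies such approximations.

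Fix integers $K\ge2$ and $D\ge1$. For $0\le l\le K$, put

$$\delta_l=2^{-l/p},\qquad\tau=\delta_K^{p-1},\qquad c_l=\tau\delta_l.$$

Define $W_K=2c_K$ and $W_l=2W_{l+1}+2c_{l+1}+2c_l$ for $l<K$.

The nodes of the tree are the binary words $v$ of length $|v|\le K$. The vector $x$ consists of $2K+1$ *blocks* in $\mathbb R^D$: one for the empty word $\emptyset$, and one for each pair (positive length, last letter). We write $x_v$ for the block of $v$, and call $|v|$ its *level*. Each word has a *key* $u_v\in\{\pm D^{-1/2}\}^D$. Set

$$z_v=\frac{\langle u_v,x_v\rangle}{\sqrt{\delta_{|v|}^2+\|x_v\|^2}}\in(-1,1).$$

Fix smooth nondecreasing functions $\Gamma,\Psi:\mathbb R\to[0,1]$ with the following properties:

- $\Gamma=0$ on $(-\infty,\frac18]$, and $\Gamma'\ge1$ on $[\frac14,\frac12]$.
- $\Psi=0$ on $(-\infty,\frac14]$, and $\Psi=1$ on $[\frac12,\infty)$.

Put $a_v=\Psi(z_v)$ and

$$S_v(A,B)=c_{|v|}\Gamma(z_v)+(1-a_v)A+a_v(W_{|v|}+B).$$

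Define $R=R_\emptyset$ by the recursion

$$R_v=\begin{cases}c_K(1+z_v),&|v|=K,\\ S_{v0}\Big(R_{v0},\ S_{v1}\big(R_{v1},\ c_{|v|}(1+z_v)\big)\Big),&|v|<K.\end{cases} \tag{5}$$

Once $a_v=1$, the whole subtree of $v$ is replaced by a constant. Progress made at fine scales is thereby recorded at coarse scales. Until the root key is found, some block has a nontrivial slope.

**Lemma 3** *We have $0\le R_v\le W_{|v|}\le C\delta_{|v|}^p$. Regard $R$ as a function of independent variables $z_v\in(-1,1)$. If $z_\emptyset<\frac14$, there is a word $v^*$ with $z_{v^*}\le\frac12$ and $\partial R/\partial z_{v^*}\ge c_{|v^*|}$, such that $\partial R/\partial z_v=0$ for every other word $v$ in the same block.*

To separate the scales, put $P_{v0}=1-a_{v0}$ and $P_{v1}=a_{v0}(1-a_{v1})$. Let $\pi_v$ be the product of $P_{v'}$ over the nonempty prefixes $v'$ of $v$. Let $Q_v$ be the right side of (5) with $R_{v0}$ and $R_{v1}$ replaced by zero. Then $R_v=Q_v+P_{v0}R_{v0}+P_{v1}R_{v1}$ at internal nodes and $R_v=Q_v$ at leaves. Hence

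$$R=\sum_{l=0}^Kr_l,\qquad r_l=\sum_{|v|=l}\pi_vQ_v.$$

Let $\chi$ be smooth, odd, compactly supported, and equal to the identity near zero. As in classical extension and trace theorems (see Stein, 1970), we cut off each layer at its own scale:

$$\phi(x,s)=\sum_{l=0}^K\delta_l\,\chi(s/\delta_l)\,r_l(x). \tag{6}$$

Then $\phi(x,0)=0$ and $\partial_s\phi(x,0)=R(x)$. Let $\phi_{\rm fine}$ be the sum of the terms with $l\in\{K-1,K\}$. Only these terms involve the leaf keys.

**Lemma 4** *With constants depending only on $p$ and the fixed functions $\Gamma,\Psi,\chi$, we have $\|\nabla^j\phi\|\le C$ for $0\le j\le p+1$, and*

$$\|\nabla\phi_{\rm fine}\|\le C\delta_K^p,\qquad\|\nabla^2\phi_{\rm fine}\|\le C\tau.$$

*The level-$l$ part of $\nabla\phi_{\rm fine}$ has norm at most $C\delta_K^{p+1}/\delta_l$. These bounds persist if any of the functions $a_v$ and $\Gamma(z_v)$ are replaced by zero.*

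### 4.2 THE FEDERATED INSTANCE

Let $\omega(t)=\sqrt{1+t^2}$ and $U(x)=\sum_B(\tau/\delta_{l(B)})\,\omega(\|x_B\|)$, where $B$ runs over the blocks and $l(B)$ is the level of $B$. Give $\lfloor N/2\rfloor$ clients the sign $\varsigma_i=1$ and as many the sign $-1$. A remaining client gets $\varsigma_i=0$. Take $h=0$ and

$$f_i(x,s)=\alpha_1\big(2\omega(s)+\varsigma_is\big)+\alpha_2\varsigma_i\phi(x,s)+\alpha_3U(x). \tag{7}$$

The average of these losses is a known convex function minimized at zero. All the difficulty comes from personalization.

**Lemma 5** *There are a cutoff $\chi$ and constants $\alpha_1,\alpha_2,\alpha_3,c_*>0$, independent of $K,D,N$ and the keys, such that (7) satisfies (A1) and (A2) for both objectives. Moreover, $\|\nabla F(x,s)\|\ge c_*\tau$ whenever $z_\emptyset<\frac14$.*

List the $M=2^{K+1}-1$ words as $v_1,\dots,v_M$ in postorder: the subtree of $v0$, then the subtree of $v1$, then $v$. In particular $v_M=\emptyset$. The *$t$-truncation* of any function above replaces $a_{v_j}$ and $\Gamma(z_{v_j})$ by zero for all $j\ge t$. The next lemma says that keys are revealed in this order.

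**Lemma 6** *The $t$-truncation of each $r_l$ depends only on the first $t$ keys. It agrees with $r_l$ near every point where $z_{v_j}<\frac18$ for all $j\ge t$.*

There are $2^K=\delta_K^{-p}$ leaves, and each affects the gradient of a loss by only $O(\delta_K^p)$. Hiding them in the noise gives the main result.

**Theorem 2** *Fix $p,L_0,\dots,L_p,\lambda,\Delta,\sigma_G$ as in Assumption 1. There are $c,\varepsilon_0>0$ such that the following holds for both (2) and (3), all $N\ge2$, all $\sigma_H\in[1,\infty]$, and all $0<\varepsilon\le\varepsilon_0$, in a dimension $d=O(\log^2(1/\varepsilon))$.*

(a) *For every randomized algorithm making at most $c\,V_\varepsilon\,\varepsilon^{-3-1/(p-1)}$ oracle calls, there is an instance satisfying Assumption 1, with $h=0$, on which*

$$\mathbb P\big(\|\nabla F(\hat w)\|\ge4\varepsilon\big)\ge\tfrac12.$$

(b) *For algorithms restricted to gradient calls, the same conclusion holds up to $c\,\varepsilon^{-3-3/(p-1)}$ calls, with additive Gaussian noise whose covariance does not depend on the query point.*

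**Remark.** Theorems 1 and 2 match whenever $2\le N=O(V_\varepsilon)$, and in particular for every fixed $N\ge2$. For $p=2$, the complexity in gradient calls is $\Theta(\varepsilon^{-6})$ uniformly over all $N\ge2$. Part (a) covers finite differences that use one sample at both points, so these cannot improve the exponent without control of the Hessian noise.

## 5 CONCLUSION

For a fixed number of clients and under Assumption 1, FBE and MAML personalization have the same optimal oracle complexity. It is determined by the smoothness of the losses and the Hessian noise, and a Lipschitz convex regularizer does not increase it. We have not determined the optimal dependence on $N$ in general. The lower bounds also do not cover algorithms that revisit a stored sample at later, adaptively chosen points.

## REFERENCES

Anonymous. Personalized federated composite learning with forward-backward envelopes. Manuscript, n.d.

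Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

L. Chen et al. Faster gradient methods for highly-smooth stochastic bilevel optimization. Preprint, 2025a.

L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025b.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Fallah, A. Mokhtari, and A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020a.

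A. Fallah, A. Mokhtari, and A. Ozdaglar. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. *NeurIPS*, 2020b.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

K. Ji. Lower complexity bounds for nonconvex-strongly-convex bilevel optimization with first-order oracles. arXiv:2511.19656, 2025.

J. Kwon, D. Kwon, and H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. *ICML*, 2024.

H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. arXiv:1602.05629, 2016.

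E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Computational Optimization and Applications*, 2017.

H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. *ICML*, 2021.

# A APPENDIX

## A.1 PROOF OF LEMMA 1

(i) If $\sigma_H\le k$, the claim follows from (A4). Otherwise, let $\gamma(t)=\nabla f_i(w+t\delta u/\|u\|)$. On $[0,p-1]$, this function is within $C\delta^p$ of its Taylor polynomial of degree $p-1$ at zero. Since $\sum_j\ell_j'(0)P(j)=P'(0)$ for polynomials $P$ of degree at most $p-1$,

$$\Big\|\sum_j\ell_j'(0)\gamma(j)-\gamma'(0)\Big\|\le C\delta^p.$$

Multiplying by $\|u\|/\delta$ gives the bias bound. By (A3), the variance is at most $C\|u\|^2/\delta^2=CV\|u\|^2$.

(ii) We have $\nabla f_i(w')-\nabla f_i(w)=\mathbb E_\zeta\nabla^2f_i(w+\zeta(w'-w))(w'-w)$. Applying (i) conditionally on $\zeta$ gives the bias bound. It also bounds the second moment by $C(V+1)\|w'-w\|^2$, and $V\ge1$.

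(iii) Let $A(t)=\nabla^2f_i(w+tm(w'-w))u$. The target is $A(1/m)-A(0)$. Since $m\eta=\delta$, the function $A$ differs from its Taylor polynomial of degree $p-2$ at zero by at most $C\eta t^{p-1}\|u\|$ for $t\ge0$.

The interpolation formula defining $\mathsf J_i$ is exact on that polynomial, and its coefficients are $O(1/m)$. The remainders at the nodes, the remainder at $1/m$, and the biases from (i) therefore each contribute at most $C\eta\|u\|/m$. The variance bound follows from (i) and the size of the coefficients. ∎

## A.2 PROOF OF LEMMA 2

The parameter choices give

$$m\eta\le1,\qquad V\eta^2\le m^{-2},\qquad\frac1{mb}\le\eta^2,\qquad\frac V{Nmb}\le\eta^2. \tag{8}$$

Each tracking error is the error at the last restart plus the errors of fewer than $m$ increments. Split each of these into its conditional mean, given all earlier draws, and a centered part. The centered parts are orthogonal in $L^2$, including across clients. We add the conditional means by the triangle inequality in $L^2$.

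For step 1, Lemma 1(ii) and (8) give

$$\mathbb E\|g_t^i-\nabla f_i(w_t)\|^2\le C\Big(\frac1{mb}+m\frac{V\eta^2}b+(m\eta^2)^2\Big)\le C\eta^2. \tag{9}$$

Since $\|w_t-w_{t-1}\|=\eta$, it follows that $\mathbb E\|\theta_t^i-\theta_{t-1}^i\|^2\le C\eta^2$. For MAML, the calculation in (9) then gives $\mathbb E\|\hat G_t^i-\nabla f_i(\theta_t^i)\|^2\le C\eta^2$. Using (9) and the Lipschitz continuity of $\nabla f_i$ or of the proximal map, we obtain for both objectives

$$\mathbb E\|\hat G_t^i-G_i(w_t)\|^2\le C\eta^2. \tag{10}$$

In particular, $\mathbb E\|\hat G_t^i\|^2\le C$ and $\mathbb E\|\hat G_t^i-\hat G_{t-1}^i\|^2\le C\eta^2$.

The targets of the two increments in step 3 add up to $\nabla^2f_i(w_t)\hat G_t^i-\nabla^2f_i(w_{t-1})\hat G_{t-1}^i$. Consider the error

$$\frac1N\sum_i\big(y_t^i-\nabla^2f_i(w_t)\hat G_t^i\big).$$

By Lemma 1, its conditional means have total $L^2$ norm at most $C\eta+Cm(\eta/m+\eta^2)\le C\eta$. Its centered part has second moment at most

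$$\frac CN\Big(\frac V{mb}+m\frac{V(m^{-2}+\eta^2)}b\Big)\le C\eta^2.$$

Combining this with (4) and (10) proves the lemma. ∎

## A.3 PROOF OF THEOREM 1

Lipschitz continuity of $\nabla F$ and the normalized update give

$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|d_t-\nabla F(w_t)\|+C\eta^2.$$

Take expectations, sum over $t$, and apply Lemma 2:

$$\mathbb E\|\nabla F(\hat w)\|\le\frac\Delta{\eta T}+C\eta\le C'\eta.$$

Take $C'\ge1$ and choose the least $k$ with $C'\eta\le\varepsilon$. Then $V\le CV_\varepsilon$ and $T=O(\varepsilon^{-2})$. Each group of $m$ rounds costs $O(Nmb)$ calls, and $m$ divides $T$. The total is $O(NbT)=O((N+V)k^{3p-2})$, which is the stated bound. ∎

## A.4 PROOF OF LEMMA 3

Since $W_l\le2W_{l+1}+4c_l$ and $\tau=2^{-K(1-1/p)}$,

$$W_l\le4\tau2^{-l}\sum_{j=l}^K2^{j(1-1/p)}\le C2^{-l}=C\delta_l^p.$$

Suppose $0\le A\le W_{|v|}$ and $B\ge0$. Then $0\le S_v(A,B)\le c_{|v|}+W_{|v|}+B$. Moreover, $S_v$ is nondecreasing in $A$ and $B$, and

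$$\partial_{z_v}S_v=c_{|v|}\Gamma'(z_v)+\Psi'(z_v)(W_{|v|}+B-A)\ge c_{|v|}\Gamma'(z_v). \tag{11}$$

By induction from the leaves, $0\le R_v\le W_{|v|}$, and $R_v$ is nondecreasing in every variable.

We prove the last assertion for each $R_v$ with $z_v<\frac14$, again by induction, with $v^*$ in the subtree of $v$. If $v$ is a leaf, or if $z_{v0},z_{v1}>\frac12$, take $v^*=v$.

Otherwise, let $v'$ be the first child with $z_{v'}\le\frac12$. The coefficient of $S_{v'}$ in (5) is then one. If $z_{v'}\ge\frac14$, take $v^*=v'$ and use (11). No other word in the subtree of $v$ shares its block.

If $z_{v'}<\frac14$, then $P_{v'}=1$ and the sibling of $v'$ has weight zero. Take the word $v^*$ supplied by induction for $R_{v'}$. If $v^*=v'$, it is again alone in its block, and (11) can only increase its derivative. If $v^*$ is deeper, then $R_v$ and $R_{v'}$ have the same partial derivatives at that level. ∎

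## A.5 PROOF OF LEMMA 4

Fix a direction $e$ in $x$-space with $\|e\|\le1$, and write $\partial$ for the derivative along $e$. Let $e_l$ be its level-$l$ part. Put $t_l=\|e_l\|/\delta_l$ and $t_{K+1}=0$. Throughout, $0\le j\le p+1$.

We have $|\partial^jz_v|\le Ct_{|v|}^j$. Indeed, $z_v$ is a smooth function of $(\delta_{|v|},x_v)\ne0$ that is homogeneous of degree zero. The constant is independent of $D$, because the derivative involves only the span of $u_v$, $x_v$ and the direction.

Since $P_{v0},P_{v1}\ge0$ and $P_{v0}+P_{v1}\le1$, there is $C_0\ge1$ such that

$$|\partial^jP_{v0}|+|\partial^jP_{v1}|\le(C_0t_{|v|+1})^j,$$

including for $j=0$. The Leibniz rule, the binomial theorem and induction on $l$ yield

$$\sum_{|v|=l}|\partial^j\pi_v|\le\Big(C_0\sum_{l'\le l}t_{l'}\Big)^j.$$

By Lemma 3, the coefficients in $Q_v$ are $O(\delta_l^p)$ for $|v|=l$. Thus $|\partial^jQ_v|\le C\delta_l^p(t_l+t_{l+1})^j$, and

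$$|\partial^jr_l|\le C\delta_l^{p-j}\beta_l^j,\qquad\beta_l:=\sum_{l'\le\min\{l+1,K\}}2^{-(l-l')/p}\|e_{l'}\|. \tag{12}$$

Young's convolution inequality gives $\sum_l\beta_l^2\le C$.

Now differentiate the $l$-th term of (6) $j$ times along a unit direction $(e,e_s)$. By (12), the result is at most

$$C\delta_l^{p+1-j}\sum_{j'=0}^j\big|\chi^{(j')}(s/\delta_l)\big|\,\beta_l^{j-j'} \tag{13}$$

in absolute value. For $j\le p$, the sum over $l$ is bounded by a geometric series.

For $j=p+1$, the terms with $j'\le1$ have $j-j'\ge2$, so they sum to at most $C\sum_l\beta_l^2$. For $j'\ge2$, the function $\chi^{(j')}$ has compact support away from zero. Hence only $O(1)$ levels contribute at any given $s$.

Polarization now gives $\|\nabla^j\phi\|\le C$. The bounds for $\phi_{\rm fine}$ follow from (13) at levels $K-1$ and $K$. If $e$ is supported on level $l$, then $\beta_{K-1},\beta_K\le C\delta_K/\delta_l$, which gives the levelwise bound. Replacing $a_v$ or $\Gamma(z_v)$ by zero preserves every estimate used. ∎

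## A.6 PROOF OF LEMMA 5

*Choice of constants.* Given $\alpha_1\le\min\{1,\lambda/8\}$, choose $\chi$ supported in $[-\alpha_1/\lambda,\alpha_1/\lambda]$. By Lemma 4, choose $\alpha_2$ so that the derivatives of $\alpha_2\phi$ of orders $1,\dots,p+1$ have norm at most $\alpha_1$. In particular, $0\le\alpha_2R\le\alpha_1$.

Put $\gamma_0=\alpha_1\alpha_2/(3\lambda)$. Choose $\alpha_3\le\min\{\lambda/2,\gamma_0/4\}$ so that $\alpha_3U$ obeys the same derivative bounds. This is possible because $\sum_l\tau/\delta_l\le C$. Note also that each $\tau/\delta_l\le1$.

The derivatives of $f_i$ of these orders are now at most $C_1\alpha_1$, where $C_1$ depends only on $p$. Let

$$\bar f=\frac1N\sum_if_i=2\alpha_1\omega(s)+\alpha_3U(x),\qquad E=F-\bar f.$$

The function $E$ is the average of $-\|\nabla f_i\|^2/(2\lambda)$ for FBE, and of $f_i(w-\nabla f_i(w)/\lambda)-f_i(w)$ for MAML. The chain rule and the mean value theorem give

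$$|E|,\ \|\nabla E\|,\ \|\nabla^2E\|\le C_2\alpha_1^2,$$

where $C_2$ depends only on $p$ and $\lambda$. Since $\bar f$ is minimized at zero, (A1) and (A2) hold for small $\alpha_1$.

Reflecting $s$ exchanges the two nonzero signs, so $E$ is even in $s$. Thus $|\partial_sE|\le C_2\alpha_1^2\min\{|s|,1\}$. As $2|\omega'(s)|\ge\sqrt2\min\{|s|,1\}$, a sufficiently small $\alpha_1$ also ensures

$$|\partial_sF(x,s)|\ge\alpha_1\min\{|s|,1\}. \tag{14}$$

*The objective at $s=0$.* Put $\kappa=\frac1N\sum_i\varsigma_i^2\ge\frac23$ and $t=(\alpha_1+\alpha_2R)/\lambda\in[\alpha_1/\lambda,\frac14]$. Then $\nabla f_i(x,0)=(\alpha_3\nabla U,\varsigma_i\lambda t)$. Up to additive constants,

$$F(x,0)=\begin{cases}\alpha_3U-\dfrac{\alpha_3^2}{2\lambda}\|\nabla U\|^2-\dfrac{\kappa\lambda}2t^2&\text{(FBE)},\\[6pt] \alpha_3U(x-\alpha_3\nabla U/\lambda)+\kappa\alpha_1(2\omega(t)-t)&\text{(MAML)}.\end{cases}$$

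The second line uses $\phi(\cdot,\pm t)=0$. Both expressions have the form

$$\sum_B\psi_B(\|x_B\|)-\Lambda(R(x)),\qquad\Lambda'\ge\gamma_0.$$

With $b_B=\alpha_3\tau/\delta_{l(B)}\le\lambda/2$, the radial term $\psi_B(r)$ is either $b_B\omega(r)-b_B^2\omega'(r)^2/(2\lambda)$ or $b_B\omega(r-b_B\omega'(r)/\lambda)$. We have $0<\omega''\le1$, and $\omega'$ is concave on $[0,\infty)$ with $\omega'(0)=0$. Hence in both cases

$$\tfrac14b_B\omega'(r)\le\psi_B'(r)\le b_B\omega'(r). \tag{15}$$

*A large block gradient.* Take $v^*$ from Lemma 3. Write $l=|v^*|$, $u=u_{v^*}$, $z=z_{v^*}$, and

$$\nu=\omega(\|x_{v^*}\|/\delta_l),\qquad\bar x=\frac{x_{v^*}}{\delta_l\nu}.$$

Then $\langle u,\bar x\rangle=z$, $\|\bar x\|^2=1-\nu^{-2}$, and $\delta_l\nabla z=(u-z\bar x)/\nu$. By Lemma 3 and (15), the part of $-\nabla F(x,0)/\tau$ in this block is

$$Y=\frac\gamma\nu(u-z\bar x)-\mu\bar x,\qquad\gamma\ge\gamma_0,\quad\frac{\alpha_3}4\le\mu\le\alpha_3\nu.$$

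Suppose $\|Y\|<\mu/4$. Taking the inner product with $u$ gives

$$\frac\gamma\nu(1-z^2)<\mu\Big(z+\frac14\Big).$$

Thus $-\frac14<z\le\frac12$, and so $\gamma/\nu<\mu$. It follows that $\nu^2>\gamma_0/\alpha_3\ge4$. But then

$$\langle Y,\bar x\rangle=\frac\gamma\nu z\nu^{-2}-\mu(1-\nu^{-2})\le\frac\mu8-\frac{3\mu}4,$$

which contradicts $\|Y\|<\mu/4$. Therefore $\|\nabla F(x,0)\|\ge\alpha_3\tau/16$.

Finally, (14) and the Lipschitz continuity of $\nabla F$ give

$$\|\nabla F(x,s)\|\ge\max\big\{\alpha_1\min\{|s|,1\},\ \alpha_3\tau/16-C|s|\big\}\ge c_*\tau.\qquad∎$$

## A.7 PROOF OF LEMMA 6

Agreement near the stated points holds because $\Gamma$ and $\Psi$ vanish on $(-\infty,\frac18]$.

Apart from $a_v$ and $\Gamma(z_v)$, the key $u_v$ occurs only in the term $c_{|v|}(1+z_v)$. Unless $v=v_1$, the coefficient of this term contains the factor $a_{v^-}$, where $v^-$ is the predecessor of $v$ in postorder. There are two cases:

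- If $v$ is internal, the coefficient is $\pi_va_{v0}a_{v1}$, and $v^-=v1$.
- If $v$ is a leaf of the form $v'10\cdots0$, then $v^-=v'0$. The coefficient $\pi_v$ contains $P_{v'1}=a_{v'0}(1-a_{v'1})$.

Hence the $t$-truncation removes every occurrence of $u_{v_j}$ for $j>t$. ∎

## A.8 PROOF OF THEOREM 2

Choose the largest $K$ with $c_*\tau\ge4\varepsilon$. For small $\varepsilon$, we have $K\ge2$ and

$$\tau=\Theta(\varepsilon),\qquad\delta_K=\Theta(\varepsilon^{1/(p-1)}),\qquad2^K=\frac1{\tau\delta_K}.$$

Draw the keys independently and uniformly. For a point independent of $u_v$, Hoeffding's inequality gives

$$\mathbb P\big(z_v\ge\tfrac18\big)\le e^{-D/128}. \tag{16}$$

Take $D=\lceil C_3\log(1/\varepsilon)\rceil$ with $C_3$ sufficiently large. Then $d=(2K+1)D+1=O(\log^2(1/\varepsilon))$.

We treat the output as one additional query. It suffices to show that it has $z_\emptyset<\frac18$ with probability at least $\frac12$. Lemma 5 and averaging over the keys then give a fixed instance with the required property.

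*Part (a).* We use Bernoulli masking, as in Arjevani et al. (2023). Let $Z\sim\mathrm{Bernoulli}(q)$ and

$$\tilde f_i(w,Z)=f_i(w)+\alpha_2\varsigma_i(Z/q-1)\phi_{\rm fine}(w),\qquad q=C_4\tau^2\max\{\delta_K^2,\sigma_H^{-2}\}.$$

This sample loss is unbiased. By Lemma 4, its gradient and Hessian variances are at most $C\tau^2\delta_K^2/q$ and $C\tau^2/q$. Thus (A3) and (A4) hold for large $C_4$, and $q\le1$ for small $\varepsilon$. When $Z=0$, the sample loss involves no leaf key.

Consider an algorithm making $n\le2^K/(4q)$ calls. This threshold is $\Theta(V_\varepsilon\varepsilon^{-3-1/(p-1)})$. By Markov's inequality, with probability at least $\frac34$, fewer than $2^K$ of the samples $Z_1,\dots,Z_n$ equal one. Fix such samples and the algorithm's random seed.

Assign a stage $t_j$ to call $j$, starting with $t_1=1$. Put $t_{j+1}=t_j$ if $v_{t_j}$ is a leaf and $Z_j=0$, and put $t_{j+1}=t_j+1$ otherwise. Each leaf requires a sample equal to one to be passed. The last leaf is therefore never passed, and $t_{n+1}\le M$.

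Define an auxiliary run in which call $j$ is answered using the $t_j$-truncation of the sample loss. By Lemma 6 and induction, the points of call $j$ in this run depend only on keys with index less than $t_j$. By (16), outside an event of probability at most

$$(2n+1)Me^{-D/128}\le\tfrac14,$$

every point of every call $j$ has $z_{v_r}<\frac18$ for all $r\ge t_j$. The displayed inequality holds for large $C_3$, because $n$ and $M$ are polynomial in $1/\varepsilon$, uniformly in $\sigma_H$.

On this good event, Lemma 6 and induction show that the true and auxiliary runs coincide. The output thus has $z_\emptyset<\frac18$ with probability at least $\frac9{16}$.

*Part (b).* Take $\tilde f_i(w,\xi)=f_i(w)+\langle\xi,w\rangle$ with $\xi\sim\mathcal N(0,\Sigma)$. Let $\Sigma$ be diagonal, with entry $c_0$ for $s$ and entries $c_0\delta_K/(\delta_lD)$ on level $l$. Since $\sum_l\delta_K/\delta_l\le C$, a small constant $c_0$ gives $\operatorname{tr}\Sigma\le\sigma_G^2$. There is no Hessian noise. By Lemma 4, $\phi_{\rm fine}$ and all its truncations satisfy

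$$\|\Sigma^{-1/2}\alpha_2\nabla\phi_{\rm fine}\|^2\le C\delta_K^{2p}\Big(1+D\sum_l\frac{\delta_K}{\delta_l}\Big)\le C_5D\delta_K^{2p}. \tag{17}$$

Put $n_0=\lfloor(256C_5\delta_K^{2p})^{-1}\rfloor$. Now let stage $t$ last $n_0$ calls if $v_t$ is a leaf, and one call otherwise. A budget of $n=2^Kn_0=\Theta(\varepsilon^{-3p/(p-1)})$ calls, together with the output, fits within the $M$ stages.

Consider again the auxiliary run that uses the $t$-truncation in stage $t$. Its stage-$t$ queries are independent of all later keys. If $v_t$ is internal, the single query is also independent of $u_{v_t}$. Bound (16) handles these cases.

If $v_t$ is a leaf, let $\mathcal E_t$ be the event that some query in stage $t$ has $z_{v_t}\ge\frac18$. Let $\mathbb P$ be the joint law of the keys, the seed and the auxiliary transcript through stage $t$. Let $\mathbb P'$ be the corresponding law when $\phi_{\rm fine}$ is deleted from the answers in stage $t$. Under $\mathbb P'$, the queries are independent of $u_{v_t}$, so $\mathbb P'(\mathcal E_t)\le n_0e^{-D/128}$.

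Shifting a Gaussian with covariance $\Sigma$ by a vector $a$ gives a likelihood ratio with second moment $\exp(\|\Sigma^{-1/2}a\|^2)$. Successive conditioning and (17) therefore yield

$$\mathbb E_{\mathbb P'}\Big(\frac{d\mathbb P}{d\mathbb P'}\Big)^2\le\exp(n_0C_5D\delta_K^{2p})\le e^{D/256}.$$

By the Cauchy–Schwarz inequality, $\mathbb P(\mathcal E_t)\le\sqrt{n_0}\,e^{-D/512}$. For large $C_3$, the total failure probability is at most

$$(n+1)Me^{-D/128}+2^K\sqrt{n_0}\,e^{-D/512}\le\tfrac12.$$

Outside this failure event, the true and auxiliary runs coincide as in part (a), and the output has $z_\emptyset<\frac18$. ∎
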